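# Deterministic Clustering in the Presence of Outliers, without Extra Centers or Extra Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskara, Vadgama and Xu showed that thresholded $k$-means++ gives an $O(\log k)$ approximation to Euclidean $k$-means with $z$ outliers. Their algorithm runs in time $\tilde O(nk)$, succeeds with constant probability, and discards $O(z\log k)$ points. We give a *deterministic* $O(1)$ approximation that opens $k$ centers and discards exactly $z$ points, in time $\tilde O(nk+z^2)$. If $(1+\varepsilon)z$ points may be discarded, the time is $\tilde O(nk+zk/\varepsilon)$ and the ratio remains an absolute constant. The same bounds hold for $k$-median and $k$-center. For $k$-center with outliers in arbitrary metrics, we determine the trade-off between the ratio and the running time of deterministic algorithms.

## 1 Introduction

A few corrupted points can dominate the $k$-means or $k$-center objective. Fast algorithms usually defend against them by random sampling, since a random point is unlikely to belong to a small corrupted set. We ask whether the same speed is possible without randomness, and without exceeding the allowed numbers of centers and outliers.

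**Formulating the problem.** We are given $n$ points $X$ and integers $1\le k\le n$ and $0\le z<n$. Following [1], OPT is the least cost of serving $n-z$ of the points by $k$ centers. The cost is the sum of squared distances for $k$-means, the sum of distances for $k$-median, and the largest distance for $k$-center.

**Definition 1.** *An $(\alpha,\beta)$-approximation discards at most $\beta z$ points and serves the rest at cost at most $\alpha\cdot\mathrm{OPT}$.*

Using $k$ centers, Bhaskara, Vadgama and Xu [2] obtained an $(O(\log k),O(\log k))$-approximation for $k$-means and a $(2+\varepsilon,O(\log k))$-approximation for $k$-center. Grunau and Rozhoň [3] improved the first to $(O(1/\varepsilon),1+\varepsilon)$. They also reach $(O(1),1+\varepsilon)$ by running an LP-based algorithm on a summary. Other fast methods open extra centers [4] or assume large optimal clusters [5].

Algorithms that respect both budgets on all inputs are much slower. These include Chen's algorithm for $k$-median [6], iterative rounding [7], and Jiang's recent deterministic $(9+\varepsilon)$-approximation for $k$-means over a given set of candidate centers [8].

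Fast deterministic algorithms were studied by Narayanan [9] for one center with outliers, and by Costa and Farokhnejad [10] for $k$ centers without outliers. The latter obtain ratio $O(\log^2(n/k))$ for metric $k$-means in time $\tilde O(nk)$.

### 1.1 Our results

Points may coincide, and are counted with multiplicity. As usual, nonzero distances between input points lie in a known range $[1,\Delta]$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $n\Delta$. An arithmetic operation or a distance evaluation counts as one step, so for points given by coordinates all times should be multiplied by the dimension.

For $\varepsilon\in[0,1]$, let $z_\varepsilon=\min(z,k/\varepsilon)$, with $z_0=z$.

**K-center clustering.**

**Theorem 1.1.** *Let $\varepsilon\in[0,1]$. For $k$-center with outliers, the following can be computed deterministically using $k$ centers.*

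*(a) In Euclidean space, an $(O(1),1+\varepsilon)$-approximation in time $\tilde O(nk+zz_\varepsilon)$.*

*(b) In any metric and for any integer $\gamma\ge 2k$, an $\big(O(1+\frac{\log(z+1)}{\log\gamma}),\,1+\varepsilon\big)$-approximation in time $\tilde O(nk+zz_\varepsilon+z\gamma)$.*

**Theorem 1.2.** *Let $\beta\ge1$, $n\ge(\beta+1)z$ and $T\ge z\ge1$. Consider a deterministic algorithm for metric $k$-center with outliers that evaluates at most $T$ distances, opens at most $k'$ centers in $X$, and discards at most $\beta z$ points. Its ratio is at least $\lfloor \log(z/2k')/\log\lceil 4T/z\rceil\rfloor$.*

Suppose $n\ge3z$, we may discard $2z$ points, and $T$ exceeds $nk$ by a large enough polylogarithmic factor. The two theorems then show that the best ratio in time $T$ is $\Theta(\log z/\log(T/z))$ whenever this quantity is unbounded. In particular, the metric $k$-center guarantee of [2] requires randomness.

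**K-means clustering.** Our main result is the following.

**Theorem 1.3.** *There is an absolute constant $\alpha$ such that, for every $\varepsilon\in[0,1]$, a deterministic algorithm computes an $(\alpha,1+\varepsilon)$-approximation using $k$ centers to Euclidean $k$-means with outliers, in time $\tilde O(nk+zz_\varepsilon)$. The same holds for $k$-median.*

| | Ratio | Centers | Discarded | Time | Deterministic |
|---|---|---|---|---|---|
| [2] | $O(\log k)$ | $k$ | $O(z\log k)$ | $\tilde O(nk)$ | no |
| [3] | $O(1/\varepsilon)$ | $k$ | $(1+\varepsilon)z$ | $\tilde O(nk/\varepsilon)$ | no |
| [4] | $4$ | $O(k/\varepsilon)$ | $(1+\varepsilon)z$ | $\tilde O(nk/\varepsilon^2)$ | no |
| [8], $n$ candidates | $9+\varepsilon$ | $k$ | $z$ | $2^{O(1/\varepsilon^3)}n^4\log n$ | yes |
| Theorem 1.3 | $O(1)$ | $k$ | $(1+\varepsilon)z$ | $\tilde O(nk+zk/\varepsilon)$ | yes |
| Theorem 1.3 | $O(1)$ | $k$ | $z$ | $\tilde O(nk+z^2)$ | yes |

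In the distance-query model, both terms of $nk+z^2$ are needed in the worst case, even with randomness [11, 3]. Some geometric assumption is needed too. In general metrics, deterministic time $\tilde O(nk)$ forces ratio $\Omega((\log n/(\log k+\log\log n))^2)$ for $k$-means [10].

**Remark – the constants.** Our constants are very large and have not been optimized. We do not improve the ratio $9+\varepsilon$ of [8], or the randomized ratio $2+\varepsilon$ of [2] for $k$-center.

### 1.2 Overview of techniques

A random sample is useful because it meets every large set of small diameter. We construct a deterministic substitute, called a *hitting list*. Divide and conquer, as in [9, 10], gives such a list, but its error grows with the depth of the recursion. Discrepancy-based halving for kernels [12, 13] avoids this growth, but costs a large power of $k$ per point. Our key step shrinks the input by a factor $\sqrt k$, at constant loss in distances and in time $\tilde O(nk)$. Six such steps pay for the halving.

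We use hitting lists in the successive sampling scheme of [11], which was adapted to outliers in [14]. This yields a summary of size $\tilde O(k+z_\varepsilon)$. As in [3], the summary remembers roughly how far each point was moved.

It remains to solve the summary with exact budgets in nearly quadratic time. If $k-1$ centers are almost as good as $k$, we round a Lagrangian relaxation [15, 1] using the spare center. Otherwise the optimal clusters are well separated, as in [16], and we select cells of a suitable partition. Jiang [8] uses a similar dichotomy, and also selects and merges cells. We show that a single merge along a minimum spanning tree edge suffices, and that each possible merge can be tested in nearly linear time.

## 2 Warm-up: $k$-center via hitting lists

Let $U$ be a multiset of points. A nonempty $A\subseteq U$ is *$(r,K)$-dense* if it has diameter at most $r$ and $|A|\ge|U|/K$. An *$(r,K)$-hitting list of radius $\rho$* is a set $L\subseteq U$ such that every $(r,K)$-dense set has a point within distance $\rho$ of $L$. The whole dense set then lies within $\rho+r$ of one point of $L$. A hitting list for $K$ is also one for any smaller $K$.

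**Lemma 1.** *For $r>0$ and an integer $K\ge2$, a deterministic procedure $\mathrm{Hit}(U,r,K)$ finds, in time $\tilde O(|U|K)$, an $(r,K)$-hitting list with at most $K$ points and radius $(\lambda-1)r$. Here $\lambda=O(1+\log|U|/\log K)$ in any metric, and $\lambda=O(1)$ in Euclidean space.*

Let $t=\lfloor\varepsilon z\rfloor$. We assume $z+t<n$, as otherwise every point can be discarded. Put
$$K^*=4k+\min\big(4z,\lceil 4kz/(t+1)\rceil\big)=O(k+z_\varepsilon).$$
The *scales* are the powers of two from the largest $r$ with $\lambda r<1$ to the smallest $r\ge2\Delta$.

---
**Algorithm 1** Choosing proxies

For each scale $r$:

1. Set $U=X$.
2. Repeat $\lceil 8\ln n\rceil+1$ times: if $|U|>4z$, compute $L=\mathrm{Hit}(U,r,4k)$ and delete from $U$ all points within $\lambda r$ of $L$.
3. If $|U|\le4z$, compute $L=\mathrm{Hit}(U,r,K^*)$ and delete from $U$ all points within $\lambda r$ of $L$.

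Let $S$ be the union of all the lists. Let $\pi(x)\in S$ be a point that deletes $x$ at the smallest scale where $x$ is deleted.

---

Every point is deleted at the largest scale, so $\pi$ is well defined. The running time is $\tilde O(nk+zz_\varepsilon)$.

**Notation.** Fix optimal centers $C^*=\{c_1,\dots,c_k\}$, and let $X_{\rm in}$ be their $n-z$ inliers. Let $u(r)$ be the number of inliers with $d(x,C^*)>r/2$.

**Lemma 2.** *For every scale $r$, at most $2u(r)+t$ inliers have $d(x,\pi(x))>\lambda r$.*

**The summary.** A *weighted instance* consists of $n$ points placed at $N$ locations of a metric space, together with a set $S$ of locations where centers may be opened. Nonzero distances are again in $[1,\Delta]$, with $\Delta$ enlarged by a constant factor if necessary.

Identify coincident points of $S$. Let $\delta(x)$ be $d(x,\pi(x))$ rounded up to a value in $\{0,1,2,4,\dots\}$. The *summary* has a location $(y,\delta)$ for each $y\in S$ and each such value $\delta<2\Delta$. Distinct locations are at distance
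$$\hat d\big((y,\delta),(y',\delta')\big)=\delta+d(y,y')+\delta'.$$
We place $x$ at $(\pi(x),\delta(x))$ and identify $y\in S$ with $(y,0)$. Thus $N=\tilde O(k+z_\varepsilon)$, and $N^2=\tilde O(nk+zz_\varepsilon)$.

For $y\in S$ we have $d(x,y)\le\hat d(x,y)$, so a solution for the summary costs no more on $X$. Conversely, move each $c_i$ to its nearest point $c'_i$ of $S$, and call the resulting set $C'$. Since $d(\pi(x),c_i')\le2d(\pi(x),c_i)$, we have
$$\hat d(x,C')\le 4d(x,\pi(x))+2d(x,C^*).\tag{1}$$

The next lemma is proved in Section A.2.

**Lemma 3.** *Consider a weighted instance, an integer $1\le j\le n$, and a nondecreasing function $\phi:[0,\infty)\to[0,\theta]$ with $\theta\le\mathrm{poly}(n\Delta)$. In deterministic time $\tilde O(N^2)$ we can find $C\subseteq S$ with $1\le|C|\le j$ and*
$$\sum_x\phi\big(d(x,C)/9\big)\le\min_{D\subseteq S,\ 1\le|D|\le j}\ \sum_x\phi\big(d(x,D)\big)+\tfrac12 .$$

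### 2.1 Algorithm choosing $k$ centers

We first derive the theorem from the lemmas.

*Proof of Theorem 1.1(a).* Let $r$ be the smallest scale that is at least $2\,\mathrm{OPT}$, so that $u(r)=0$. Either $r\le4\,\mathrm{OPT}$, or $\lambda r<1$, in which case a distance at most $\lambda r$ is zero. By Lemma 2, all but $t$ inliers therefore have $d(x,\pi(x))\le4\lambda\,\mathrm{OPT}$. By (1), the summary has a solution of radius $O(\lambda)\mathrm{OPT}$ with $z+t$ outliers.

For $R=0,1,2,4,\dots$, apply Lemma 3 with $j=k$ and $\phi$ the indicator of $(R,\infty)$. Stop when at most $z+t$ points are farther than $9R$ from the output. The sums in Lemma 3 are integers, so this happens with $R=O(\lambda)\mathrm{OPT}$. ∎

Part (b) changes only how the lists are computed; see Section A.1.

*Proof of Lemma 2.* The inliers within $r/2$ of $c_i$ form a set $A_i$ of diameter at most $r$. A call with parameter $K$ deletes all of $A_i\cap U$ unless $|A_i\cap U|<|U|/K$.

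Suppose the call in step 3 is made. If $K^*\ge4z$, every singleton is dense and nothing survives. Otherwise fewer than $k\cdot4z/K^*\le t+1$ points of $\bigcup_iA_i$ survive. So at most $u(r)+t$ inliers survive.

Suppose it is not made. Then every round of step 2 was executed, and each left at most $z+u(r)+|U|/4$ points. At the end, $|U|\le\frac43(z+u(r))+\frac14$. Since also $z\le(|U|-1)/4$, we get $|U|\le2u(r)$.

Finally, any point deleted at scale $r$ has $d(x,\pi(x))\le\lambda r$. ∎

### 2.2 Constructing hitting lists

**Observation 1 (pruning).** *An $(r,K)$-hitting list $L$ of radius $\rho$ can be reduced, in time $O(|U||L|)$, to one of size at most $K$ and radius $\rho+r$.*

*Proof.* Scan $L$. Keep $c$ if at least $|U|/K$ unmarked points lie within $\rho+r$ of it, and then mark those points. At most $K$ points are kept. A dense set lies within $\rho+r$ of some $c\in L$, so it contains a marked point once $c$ has been scanned. ∎

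The main ingredient is the following compression step.

**Lemma 4.** *In time $\tilde O(|U|K)$ we can find a set $L_0\subseteq U$ with $|L_0|\le2K$ and a multiset $Y$ of points of $U$ with $|Y|\le|U|/\lceil\sqrt K\rceil$, with the following property. If $L$ is a $(5r,2K)$-hitting list of radius $\rho$ for $Y$, then $L_0\cup L$ is an $(r,K)$-hitting list of radius $\rho+2r$ for $U$.*

*Proof of Lemma 1.* **General metrics.** Apply Lemma 4 once, and let $g=\lceil\sqrt K\rceil$. We find a $(5r,2K)$-hitting list for $Y$ recursively. A set of at most $2K$ points is its own list. A larger set is split into $g$ nearly equal parts, and the union of their lists is pruned.

This is correct because a dense set meets some part in a set that is dense in that part. Each level adds $5r$ to the radius and takes time $O(|Y|gK)=O(|U|K)$. There are $O(1+\log|U|/\log K)$ levels. Finally, add $L_0$ and prune in $U$.

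**Euclidean space.** Round $K$ up to a power of two, keeping the original value for the final pruning. Apply Lemma 4 six times in succession. This leaves a multiset $Y$ with $|Y|\le|U|/K^3$. It suffices to find an $(r',K')$-hitting list of radius $O(r')$ for $Y$, where $r'=5^6r$ and $K'=64K=2^j$. Define
$$\kappa(x,y)=\Big(1+\frac{d(x,y)}{r'}\Big)^{-j}=\frac1{(j-1)!}\int_0^\infty v^{j-1}e^{-v}\,e^{-v\,d(x,y)/r'}\,dv .$$
By Schoenberg's theorem [17], the matrix $(e^{-v\,d(x,y)})_{x,y}$ is positive semidefinite for Euclidean points and every $v\ge0$. Hence $\kappa(x,y)=\langle\psi_x,\psi_y\rangle$ for some unit vectors $\psi_x$. The algorithm uses only their inner products.

Let $\ell=\lceil\log_2(|Y|+1)\rceil$ and $q=2K'^4\ell^2$. Start at level $0$ with the points of $Y$, each of weight $1$. At level $i$, cut the current points, which have weight $2^i$, into blocks of $2q$. Move the fewer than $2q$ leftover points, with their weights, to an output set $Q$.

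Split each block into pairs $(x_h,y_h)$. Choose signs $\sigma_h$ one at a time, so that $\sigma_h(\psi_{x_h}-\psi_{y_h})$ has nonpositive inner product with the sum of the earlier terms. Since $\kappa\ge0$,
$$\Big\|\sum_h\sigma_h(\psi_{x_h}-\psi_{y_h})\Big\|^2\le\sum_h\|\psi_{x_h}-\psi_{y_h}\|^2\le2q .$$
Pass $x_h$ to the next level if $\sigma_h=1$, and $y_h$ otherwise, doubling its weight.

Level $i$ has at most $|Y|/(2^i\cdot2q)$ blocks. It therefore changes the weighted sum of the vectors by at most $|Y|/\sqrt{2q}$ in norm. There are at most $\ell$ levels. Thus $|Q|\le2q\ell$, the final weights $w_y$ sum to $|Y|$, and
$$\Big\|\sum_{y\in Y}\psi_y-\sum_{y\in Q}w_y\psi_y\Big\|\le\frac{|Y|}{2K'^2}.$$

Let $A$ be $(r',K')$-dense in $Y$, and let $a\in A$. Then $\sum_{y\in Y}\kappa(a,y)\ge|A|2^{-j}\ge|Y|/K'^2$. By Cauchy–Schwarz, $\sum_{y\in Q}w_y\kappa(a,y)\ge|Y|/(2K'^2)$. So some $y\in Q$ has $\kappa(a,y)\ge1/(2K'^2)\ge8^{-j}$, which means $d(a,y)\le7r'$.

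Hence $Q$ is the required list. Computing it and pruning it in $Y$ take time $\tilde O(|Y|K^4)=\tilde O(|U|K)$. Finally, add the six sets $L_0$ and prune in $U$. ∎

It remains to prove the compression step.

*Proof of Lemma 4.* Let $g=\lceil\sqrt K\rceil$. We form disjoint *groups* of exactly $g$ points, each lying within $2r$ of a point called its *leader*. The multiset $Y$ has one copy of the leader for each group, so $|Y|\le|U|/g$.

The set $L_0$ is the output of the following recursive procedure on $B=U$. If $|B|\le2K$, return $B$. Otherwise split $B$ into two nearly equal halves and recurse on both. Then declare all points of $B$ unmarked, and do the following for each point $c$ returned by the two calls.

1. Let $P$ be the set of ungrouped points of $B$ within $2r$ of $c$.
2. While $|P|\ge g$, move $g$ points from $P$ to a new group with leader $c$.
3. For each $v$ remaining in $P$: if at least $|B|/(2K)$ unmarked points of $P$ lie within $r$ of $v$, output $v$ and mark those points.

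A call outputs at most $2K$ points. In step 3 we have $|P|^2<K$, so a call takes time $O(K|B|)$ apart from its recursive calls. The total is $\tilde O(|U|K)$.

We claim that if $A$ is $(r,2K)$-dense in $B$ and none of its points is ever grouped, then $A$ has a point within $r$ of the output for $B$. This is clear when $|B|\le2K$. Otherwise $A$ meets one half in a dense set. By induction, some point of $A$ is within $r$ of a returned point $c$, and so $A\subseteq P$ in step 3 for this $c$. When a point $v\in A$ is examined there, either $A$ already contains a marked point, or $v$ is output. Both cases give the claim.

Now let $A$ be $(r,K)$-dense in $U$. If at least half of $A$ is never grouped, the claim shows that $A$ has a point within $r$ of $L_0$. Otherwise at least $|U|/(2Kg)\ge|Y|/(2K)$ groups meet $A$. Each of their leaders is within $2r$ of a point of $A$, so these leaders form a $(5r,2K)$-dense set in $Y$. One of them is within $\rho$ of $L$, and the lemma follows. ∎

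### 2.3 A lower bound in general metrics

We adapt the adversary of [18, 10] to outliers. See [9] for the case of one center.

*Proof of Theorem 1.2.* Let $D=\lceil4T/z\rceil$, and let $\ell$ be the claimed bound. We may assume $\ell\ge1$. Maintain a graph $G$ on $X$, initially empty, and call a vertex *free* if its degree is below $D$. Let $G^+$ be $G$ together with a clique on the free vertices.

Answer a query by $\min(\ell,\mathrm{dist}_{G^+})$. If the two points are connected in $G^+$, add a shortest path between them to $G$. Such a path has at most two free vertices, so this adds at most one edge, and that edge joins free vertices. Hence degrees never exceed $D$, and at most $2T/D\le z/2$ vertices cease to be free. Note that $G^+$ never gains an edge.

When the algorithm outputs its centers $C$, let $W$ be the set of vertices at $G$-distance less than $\ell$ from $C$. Then $|W|\le k'D^\ell\le z/2$. Let $H$ be $G$ together with a clique on the free vertices outside $W$. Since $G\subseteq H\subseteq G^+$, the metric $\min(\ell,\mathrm{dist}_H)$ agrees with every answer.

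The clique misses at most $z$ points, so $\mathrm{OPT}\le1$. A path in $H$ from $C$ uses only edges of $G$ until it has left $W$. So the more than $\beta z$ points outside $W$ are all at distance $\ell$ from $C$, and one of them must be served. ∎

## 3 $k$-means with exact budgets

We use the same summary, now with the following solver.

**Theorem 3.1.** *For $k$-means on a weighted instance with any number of outliers, an $(O(1),1)$-approximation using $k$ centers can be computed deterministically in time $\tilde O(N^2)$.*

*Proof of Theorem 1.3.* Run Algorithm 1. Let $X'$ be $X_{\rm in}$ without the $t$ points that have the largest $d(x,\pi(x))$. By Lemma 2, at most $2u(r)$ points of $X'$ have $d(x,\pi(x))>\lambda r$. Every nonzero value $d(x,\pi(x))$ lies in $(\lambda r,2\lambda r]$ for some scale $r$. Therefore
$$\sum_{x\in X'}d(x,\pi(x))^2\le\sum_r(2\lambda r)^2\,2u(r)=8\lambda^2\sum_{x\in X_{\rm in}}\ \sum_{r<2d(x,C^*)}r^2\le43\lambda^2\,\mathrm{OPT}.$$
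By (1), the summary has a solution of cost $O(\lambda^2)\mathrm{OPT}$ with $z+t$ outliers. Theorem 3.1 finds one of cost $O(\lambda^2)\mathrm{OPT}$, and $\lambda=O(1)$.

For $k$-median, use first powers in the display and apply Theorem 3.1 to the metric $\sqrt{\hat d}$. ∎

The proof also applies to arbitrary metrics, where it gives ratio $O((1+\log n/\log 2k)^2)$ for $k$-means with the same budgets and running time.

### 3.1 Solving a weighted instance

**Notation.** For a weighted instance, let $m$ be the number of points that must be served. Let $\mathrm{cost}(C)$ be the sum of the $m$ smallest values $d(x,C)^2$. Let $\mathrm{OPT}_j$ be its minimum over sets of at most $j$ centers in $S$.

The next two lemmas assume $k\ge2$ and $\mathrm{OPT}_k>0$, and hence $\mathrm{OPT}_k\ge1$. Both algorithms are deterministic and take time $\tilde O(N^2)$ on every input. They are given in Sections A.3 and A.4.

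**Lemma 5.** *We can find at most $k$ centers of cost $O(\mathrm{OPT}_{k-1})$.*

**Lemma 6.** *If $\mathrm{OPT}_{k-1}>10^6\,\mathrm{OPT}_k$, we can find at most $k$ centers of cost $O(\mathrm{OPT}_k)$.*

*Proof of Theorem 3.1.* If $k=1$, try every center. Otherwise, first test the $k$ locations of $S$ holding the most points (all of $S$ if $|S|<k$). They have cost zero if $\mathrm{OPT}_k=0$. If their cost is positive, run both algorithms and return the best solution found. ∎

## 4 Conclusion

For Euclidean $k$-means with outliers, both logarithmic losses in [2] can be removed in the same $\tilde O(nk)$ time, and so can the randomness. An additional $\tilde O(z^2)$ time makes the outlier budget exact. Our results are theoretical, and we report no experiments. The main question left open is whether these running times allow a deterministic algorithm with a small constant ratio.

## A Supplementary Material

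### A.1 $k$-center in general metrics

*Proof of Theorem 1.1(b).* For $z=0$, use Gonzalez's furthest point traversal. For $z\ge1$, compute the list in step 2 of Algorithm 1 as follows.

Split $U$ into $4z$ nearly equal blocks. In each block, up to $k$ times, pick an unassigned point and assign to it all unassigned points of the block within distance $r$. Cut each assigned set into groups of size $g=\lceil|U|/(16zk)\rceil$, dropping the remainder. The picked point is the leader of these groups.

Let $Y$ contain one copy of the leader for each group, so $|Y|\le\min(|U|,16zk)$. Compute $\mathrm{Hit}(Y,r,8k+\lceil\gamma/k\rceil)$, and prune it to an $(r,8k)$-hitting list $L$ for $Y$. This takes time $\tilde O(|U|k+z\gamma)$.

In step 3, compute $\mathrm{Hit}(U,r,K^*+\gamma)$ and prune it to an $(r,K^*)$-hitting list. Since $8k+\gamma/k\ge\sqrt\gamma$ and $k\le\gamma$, all these lists have radius at most $(\lambda-2)r$ for some $\lambda=O(1+\log(z+1)/\log\gamma)$. We run Algorithm 1 with this $\lambda$.

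Suppose $r\ge2\,\mathrm{OPT}$, so that the optimal clusters have diameter at most $r$. In a round of step 2, every block without outliers is fully assigned. If the leaders in an optimal cluster number at least $|Y|/(8k)$, all their groups are deleted. So only three kinds of points can survive:

- points in blocks containing an outlier, at most $|U|/4+z$ in all;
- dropped points, at most $4zk(g-1)\le|U|/4$ in all;
- points in groups led from the remaining optimal clusters, at most $g|Y|/8\le|U|/8$ in all.

As $z<|U|/4$, each round deletes at least $|U|/8$ points. The call in step 3 is therefore made, and it leaves at most $t$ inliers, as in Lemma 2. At the largest scale the first list is nonempty and deletes everything, so $\pi$ is well defined. The proof of part (a) now applies. ∎

### A.2 Proof of Lemma 3

We follow Jain and Vazirani [15], placing the loss inside the argument of $\phi$ as in [19]. The rounding uses greedy matching, in the spirit of [20]. Two center sets are always treated as disjoint labelled copies.

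**Observation 2.** *Let $1\le|I_1|\le|I_2|$. Match $I_1$ into $I_2$ greedily, in order of increasing distance. If $C$ contains an endpoint of every matched pair, then $d(x,C)\le3\max(d(x,I_1),d(x,I_2))$ for all $x$.*

Indeed, let $y_1$ and $y_2$ be the centers nearest to $x$ in the two sets. One of them is matched by an edge of length at most $d(y_1,y_2)\le d(x,I_1)+d(x,I_2)$.

*Proof of Lemma 3.* Let $\Phi^*$ be the minimum in the lemma. Put $\Phi(I)=\sum_x\phi(d(x,I)/3)$ and $c_{xy}=\phi(d(x,y))$.

**Primal-dual step.** For a price $f>0$, raise values $\alpha_x$ uniformly from zero. Point $x$ *pays* $(\alpha_x-c_{xy})_+$ to $y\in S$, and $y$ is *tight* once it receives $f$. Freeze $x$ as soon as $\alpha_x\ge c_{xy}$ for some tight $y$, called its *witness*. When all points are frozen, let $I$ be a maximal set of tight centers such that no point pays a positive amount to two of them. Points at one location behave identically, so the implementation in [15] takes time $\tilde O(N^2)$.

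No center receives more than $f$, so $\sum_x\alpha_x\le\Phi^*+fj$. If $x$ pays a positive amount to some $y\in I$, then $\phi(d(x,I)/3)\le c_{xy}$, which is $\alpha_x$ minus that payment.

For any other $x$, we claim $\phi(d(x,I)/3)\le\alpha_x$. This is clear if its witness $y$ is in $I$. Otherwise some $x'$ pays positive amounts to both $y$ and some $y'\in I$. The point $x'$ was frozen by the time $y$ became tight, so $\alpha_{x'}\le\alpha_x$. Thus $c_{xy},c_{x'y},c_{x'y'}\le\alpha_x$. One of the three corresponding distances is at least $d(x,y')/3$, and the claim follows. Summing over all points,
$$\Phi(I)\le\Phi^*+f\,(j-|I|).\tag{2}$$

**Searching for the price.** If $f=1/(2j)$ gives $|I|\le j$, return $I$. By (2), $f=n\theta+1$ gives $|I|\le j$. Bisection therefore yields two prices at most $1/(2j)$ apart, whose solutions satisfy $|I_1|\le j<|I_2|$. Choose convex coefficients with $a_1|I_1|+a_2|I_2|=j$. Then (2) gives $a_1\Phi(I_1)+a_2\Phi(I_2)\le\Phi^*+\frac12$.

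**Rounding.** Match greedily. Open $I_1$ with probability $a_1$, and otherwise open the partners of $I_1$. Also open a uniformly random set of $j-|I_1|$ unmatched centers of $I_2$. Each center of $I_i$ is then open with probability $a_i$.

Let $d_-\le d_+$ be the two distances $d(x,I_1)$ and $d(x,I_2)$, and fix a center attaining $d_-$. Charge $x$ the amount $\phi(d_-/3)$ if this center is open, and $\phi(d_+/3)$ otherwise. By Observation 2, the charge is at least $\phi(d(x,C)/9)$, where $C$ is the open set. The expected total charge is $a_1\Phi(I_1)+a_2\Phi(I_2)$.

The total charge is an affine function of the indicators of the open centers. So the best outcome can be found deterministically, by comparing the two options and sorting the unmatched centers. ∎

### A.3 Using a spare center

*Proof of Lemma 5.* Apply Lemma 3 with $j=k-1$ and $\phi(v)=\min(v^2,\theta)$, which is the thresholded cost used in [2]. Let $Y$ be the set of points within $9\sqrt\theta$ of the output $C$, and let $A=\sum_{x\in Y}d(x,C)^2$. Then $A/81+\theta(n-|Y|)\le\mathrm{OPT}_{k-1}+\theta(n-m)+\frac12$, that is,
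$$A/81\le\mathrm{OPT}_{k-1}+\tfrac12+\theta(|Y|-m).\tag{3}$$

If $\theta=1/(2n)$ gives $|Y|\ge m$, we are done. By (3), $\theta=n\Delta^2+1$ gives $|Y|\ge m$. Bisection yields two thresholds at most $1/(2n)$ apart, whose solutions $C_1,C_2$ have $|Y_1|<m\le|Y_2|$. Choose convex coefficients with $a_1|Y_1|+a_2|Y_2|=m$. By (3),
$$a_1A_1+a_2A_2\le81(\mathrm{OPT}_{k-1}+1).$$

Pad both sets to size $k-1$ by repeating centers, and match them greedily. Give each pair $p$ a variable $\xi_p\in[0,1]$. Its center in $C_2$ has *opening* $\xi_p$, and its center in $C_1$ has opening $1-\xi_p$. Define the coverage and charge of a point $x$ as follows.

- If $x$ lies in exactly one $Y_i$, let $o$ be the opening of its nearest center in $C_i$. Its coverage is $o$, and its charge is $o\cdot d(x,C_i)^2$.
- If $x\in Y_1\cap Y_2$, let $d_-\le d_+$ be its distances to the two sets, and let $o$ be the opening of a fixed center attaining $d_-$. Its coverage is $1$, and its charge is $o\,d_-^2+(1-o)d_+^2$.
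- Otherwise both are zero.

Setting every $\xi_p=a_2$ gives total coverage $m$ and total charge $a_1A_1+a_2A_2$. Minimize the total charge subject to total coverage at least $m$. This is a continuous knapsack problem, so sorting finds an optimum with at most one fractional variable.

Let $C$ be the set of centers with positive opening, so that $|C|\le k$. By Observation 2, the coverage of $x$ times $d(x,C)^2$ is at most nine times its charge. The coverages lie in $[0,1]$ and sum to at least $m$. Hence $\mathrm{cost}(C)\le729(\mathrm{OPT}_{k-1}+1)\le1458\,\mathrm{OPT}_{k-1}$. ∎

### A.4 The well-separated case

Assume the hypothesis of Lemma 6. Let $C^*=\{c_1,\dots,c_k\}\subseteq S$ now be optimal for the weighted instance. Assign its $m$ inliers to their nearest centers, forming clusters $X_1,\dots,X_k$. By the hypothesis, all of them are nonempty. Let $w_i=|X_i|$, with $w_1$ the smallest.

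By trying all powers of $2$ and of $3/2$ in the relevant ranges, we may assume that we know values $G$ and $h$ with
$$\mathrm{OPT}_k\le G<2\,\mathrm{OPT}_k,\qquad 0.6w_1\le h\le0.9w_1 .$$

**Sites and cells.** The following radii are in the style of [21]. For $y\in S$, let $\rho_y$ be the least $\rho>0$ such that at least $\max(h,99G/\rho^2)$ points lie within $\rho$ of $y$. The points within $\rho_y$ form the *core* of $y$.

Scan $S$ by increasing $\rho_y$, and make $y$ a *site* unless an earlier site lies within $6\rho_y$. Distinct sites satisfy
$$d(y,y')>6\max(\rho_y,\rho_{y'}).\tag{4}$$
Assigning each location to a nearest site partitions the points into *cells*. By (4), the core of a site lies in its own cell.

Fix a minimum spanning tree on the sites. A partition is *admissible* if it is the cell partition, or is obtained from it by merging the two cells of one tree edge.

**Lemma 7.** *Some admissible partition has $k$ parts that, with one center per part, serve at least $m$ of their points at total cost at most $\Gamma:=125000\,G$.*

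We first show how this gives the algorithm.

*Proof of Lemma 6.* A *budget* is a number $b\in\{1,\frac12,\dots,2^{-\lceil\log_2k\rceil}\}$. For each center $c\in S$, cell $P$ and budget $b$, compute the largest number of points of $P$ that $c$ can serve at cost at most $b\Gamma$. By sorting, this takes time $\tilde O(N^2)$ in total.

The *coverage* of a part at budget $b$ is the maximum over $c$ of the sum of these numbers over its one or two cells. The coverages of single cells are computed once. Those of a merged part take time $\tilde O(N)$.

A *selection* $\sigma$ consists of at most $k$ parts, each with a budget. Let $\mathrm{cov}(\sigma)$ and $b(\sigma)$ be its total coverage and total budget. It gives at most $k$ centers that serve $\mathrm{cov}(\sigma)$ points at cost at most $2\Gamma b(\sigma)$.

Consider the partition from Lemma 7. Round a part of cost $a\Gamma$ up to a budget of at most $2a+1/k$. This gives a selection with $\mathrm{cov}\ge m$ and $b\le3$. We will find one with $\mathrm{cov}\ge m$ and $b\le4$.

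Let $\sigma_\mu$ maximize $V_\mu=\mathrm{cov}-\mu b$. It is found in time $\tilde O(N)$, by taking the best budget for each part and then the best at most $k$ parts. We have $\mathrm{cov}(\sigma_0)\ge m$, so we are done if $b(\sigma_0)\le3$. Comparison with the empty selection gives $b(\sigma_n)\le1$. Bisection over multiples of $\frac14$ thus finds $\mu$ and $\mu'=\mu+\frac14$ with $b(\sigma_\mu)>3\ge b(\sigma_{\mu'})$.

Write both selections in $k$ slots, some possibly empty, so that a part used by both occupies the same slot in each. Change $\sigma_{\mu'}$ into $\sigma_\mu$ one slot at a time. Some intermediate selection $\tau$ has $3<b(\tau)\le4$. Making the opposite choice in every slot gives another selection $\bar\tau$, and
$$V_\mu(\tau)=V_\mu(\sigma_{\mu'})+V_\mu(\sigma_\mu)-V_\mu(\bar\tau)\ge V_\mu(\sigma_{\mu'})\ge V_{\mu'}(\sigma_{\mu'})\ge m-3\mu'.$$
Hence $\mathrm{cov}(\tau)\ge m-\frac34$. By integrality, $\mathrm{cov}(\tau)\ge m$.

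For each guess $(G,h)$, run this search on each of the at most $N$ admissible partitions. Keep one selection with $\mathrm{cov}\ge m$ and $b\le4$, if any is found. Return the cheapest of the resulting center sets. The total time is $\tilde O(N^2)$, and the correct guess gives cost at most $8\Gamma$. ∎

*Proof of Lemma 7.* Put $s_i=\sqrt{G/w_i}$ and $s=s_1=\max_i s_i$. Since $\mathrm{OPT}_{k-1}>500000\,G$, we have:

(i) $d(c_i,c_j)>360\max(s_i,s_j)$ for $i\ne j$;

(ii) fewer than $w_1$ outliers lie within $360s$ of $\{c_2,\dots,c_k\}$.

Indeed, if $d(c_i,c_j)\le360s_i$, then sending $X_i$ to $c_j$ gives $k-1$ centers of cost at most $(2+2\cdot360^2)G$. If (ii) fails, then serving $w_1$ such outliers in place of $X_1$ gives $k-1$ centers of cost at most $(1+360^2)G$.

**Step 1: a site for each cluster.** By Markov's inequality, at least $0.99w_i$ points lie within $10s_i$ of $c_i$, so $\rho_{c_i}\le10s_i$. Hence some site $v_i$ has $d(v_i,c_i)\le60s_i$ and $\rho_{v_i}\le10s_i$.

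Call a site $y$ *attached* to $c_i$ if $d(y,c_i)\le2\rho_y$. By (4), at most one site is attached to $c_i$. Let $y_i$ be this site if it exists, and let $y_i=v_i$ otherwise. If $y_i\ne v_i$, then (4) gives $6\rho_{y_i}<2\rho_{y_i}+60s_i$. So in all cases,
$$d(y_i,c_i)\le60s_i,\qquad\rho_{y_i}\le15s_i .$$
By (i), the sites $y_i$ are distinct. Call them and their cells *open*, and call all others *closed*. The cell of $y_j$ will be served by $c_j$.

If $x\in X_i$ lies in the cell of $y_j$ with $j\ne i$, then
$$d(x,c_j)\le d(x,c_i)+60(s_i+s_j)\le d(x,c_i)+\tfrac13d(c_i,c_j).$$
The triangle inequality now gives $d(x,c_j)\le2d(x,c_i)$. So the inliers in open cells cost at most $4G$ in total. If there is no closed site, we are done.

**Step 2: if $x\in X_i$ with $i\ge2$ and $d(x,c_i)<9s$, then $x$ lies in an open cell.** Call a site *stray* if it is attached to no optimal center. Every closed site is stray.

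The core points of a stray site $v$ are farther than $\rho_v$ from $C^*$. So at most $G/\rho_v^2$ of them are inliers, which is at most a $1/99$ fraction. The core therefore contains at least $\frac{98}{99}h>w_1/2$ outliers.

Call a stray site $v$ *near* if it is within $240s$ of $\{c_2,\dots,c_k\}$. Then $\rho_v<120s$, so its core is within $360s$ of that set. By (ii), there is at most one near stray site, and its core has fewer than $\frac{99}{98}w_1$ points. The latter gives $\rho_v^2>98G/w_1$, and so $\rho_v>9s$.

Now suppose $x$ lies in the cell of a closed site $v$. Then $d(x,v)\le d(x,y_i)<69s$, so $v$ is the near stray site. Hence $y_i$, which is within $60s$ of $c_i$, is not stray. As the open sites are distinct, $y_i$ is attached to $c_i$. Thus
$$d(v,y_i)\le2d(x,y_i)<18s+4\rho_{y_i}<2\rho_v+4\rho_{y_i},$$
which contradicts (4).

**Step 3: one merge.** Let $\Lambda$ be the least distance between an open site and a closed site. By the cut property, the spanning tree has an edge $(y_j,v)$ of length $\Lambda$ with $v$ closed. Merge these two cells. The core of $v$ supplies at least $h$ points outside the open cells, all within $60s+\frac76\Lambda$ of $c_j$.

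Suppose $\Lambda\ge240s$. An inlier $x\in X_i$ in a closed cell has $d(x,y_i)\ge\Lambda/2$, and so $d(x,c_i)\ge\Lambda/4$. There are at most $16G/\Lambda^2\le h$ such inliers. Replace them by equally many points of the core of $v$, each within $2\Lambda$ of $c_j$. This serves $m$ points at cost at most $4G+64G$.

Suppose instead that $\Lambda<240s$. Serve three sets of points:

- the points of $X_2\cup\dots\cup X_k$ at distance less than $9s$ from their centers, which number at least $m-w_1-w_1/81$ and lie in open cells by Step 2;
- $\lceil h\rceil$ points of the core of $y_1$, each within $75s$ of $c_1$;
- $\lceil h\rceil$ points of the core of $v$, each within $340s$ of $c_j$.

The first two sets are disjoint by (i), and the third lies in a closed cell. Since $2h\ge1.2w_1$, at least $m$ points are served. Since $\lceil h\rceil\le w_1$, the cost is at most $(4+75^2+340^2)G\le\Gamma$. ∎
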